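# Order-optimal bit storage of asymptotically smooth kernel matrices on arbitrary point sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage of a hierarchical matrix can be reduced by changing the admissibility condition and by adapting the precision. We determine how far it can be reduced by any method. Fix $N$ distinct points in a $d$-dimensional cube, known to the decoder, and consider the matrices generated by all kernels in a standard asymptotic smoothness class. We show that the least number of bits guaranteeing a given Frobenius-norm error over this class is given by an explicit sum over the blocks of the standard admissible partition. A hierarchical matrix with kernel-independent cluster bases and a simple precision rule attains this number. Both statements hold up to constant factors in the bit count and in the error. The constants depend only on the dimension and the class, and no assumption is made on the distribution of the points. The main step shows that different blocks carry independent information, although they sample a single analytic function. As a consequence, $O(N\log^{d+1}(1/\epsilon))$ bits suffice on every point set for error $\epsilon$ relative to the envelope of the class. This is sharp on uniform grids when the singularity order exceeds $d/2$ and $\epsilon$ is small with $\log^d(1/\epsilon)\le N$.

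## 1. Introduction

Dense kernel matrices occur in integral equations, particle simulations and spatial statistics, and memory often limits the size of the problems that can be treated. The fast multipole method [10] and hierarchical matrices [11] use the smoothness of the kernel away from the diagonal to replace most blocks by low-rank approximations. Their cost is traditionally measured by the number of stored reals. Once word lengths are allowed to vary, the natural measure is the number of bits.

Several recent works reduce this number. Amestoy et al. [1] store singular vectors in precisions determined by their singular values. Kriemann [15] studies floating-point compression of hierarchical matrices, and Carson, Chen and Liu [6] analyze mixed precision HODLR matrices. Our starting point is the paper of Khan and Carson [13]. They combine standard admissibility on coarse levels with weak admissibility on fine levels, select a precision for each block, and report storage gains of up to a factor of 11. They leave open the choice of the switching level in mixed precision. Khan and Ambikasaran [12] subsequently developed hybrid formats with nested bases, and Carson, Chen and Khan [5] optimized the bit widths of given low-rank factors.

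These works optimize within a chosen format, so they do not show whether another format could be much smaller. The same is true of the linear-complexity upper bounds for variable-order interpolation [3] and wavelet compression [9]. A bound for all formats is a statement about metric entropy, which is classical for analytic functions on a single box [14]. For a kernel matrix there are two further difficulties. The blocks cannot be varied freely, since an analytic kernel is determined by its values on an open set. In addition, a cluster may lie near a curve, contain many scales, or have almost all of its points in one place.

The contributions of this paper are as follows. They concern the worst case over the kernel class (2.2), with the points known to the decoder.

1. We define an explicit function $\mathcal S(\delta)$ of the points. We give a hierarchical representation with $O(\mathcal S(\delta))$ bits and Frobenius error $O(\delta\sqrt{\mathcal S(\delta)})$ (Theorem 3.2).
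2. We prove a matching lower bound for every representation and every point set (Theorem 4.1). If any method guarantees error $\tau$ with $B$ bits, then ours guarantees error $C\tau$ with $CB$ bits. Hence no admissibility condition, switching level or quantizer improves on it by more than constant factors.
3. We derive a bound independent of the geometry, and sharp orders on uniform grids (Section 5).

The lower bound is the main result. The precision rule is an instance of reverse water-filling [8], and sharing one basis among the blocks of a cluster is the idea of uniform $\mathcal H$-matrices [11].

Section 2 fixes the setting, and Section 3 presents the representation. Section 4 proves its optimality. Section 5 compares storage costs, and Section 6 concludes. Technical proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Frobenius norm of a matrix or the $\ell^2$ norm of a sequence, and $|x|$ is the Euclidean length. We put $D=2d$ and $a_+=\max(a,0)$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$ and the parameters $s,\rho$ in (2.2).

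## 2. Hierarchical matrices

### 2.1. Tree construction and admissibility

Let $X=\{x_1,\dots,x_N\}\subset[0,1)^d$ consist of $N\ge2$ distinct points. Level $l$ of the $2^d$-tree consists of the half-open dyadic cubes of side $2^{-l}$. A *cluster* is the nonempty index set of the points in a cube, regarded as attached to that cube.

We use standard admissibility with $\eta=\sqrt d$, as in [13]. Thus two cubes of one level are admissible when their closures are disjoint. A *block* $b=I\times J$ is a pair of clusters whose cubes are admissible while their parents are not. We continue the subdivision until the blocks partition all off-diagonal positions. If the two cubes have side $h_b$, then on the product of their closures

$$h_b\le |x-y|\le 4\sqrt d\,h_b. \tag{2.1}$$

### 2.2. Kernel class

For $z=(x,y)\in\mathbb R^D$ put $r(z)=|x-y|$. Fix $s\in\mathbb R$ and $\rho\ge\rho_0:=20\sqrt d$. Let $\mathcal K=\mathcal K(s,\rho)$ be the set of smooth real functions on $\{z\in[0,1]^D:r(z)>0\}$ such that

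$$|\partial^\alpha f(z)|\le \alpha!\,\rho^{|\alpha|}\,r(z)^{-s-|\alpha|}\qquad\text{for all }\alpha\in\mathbb N_0^D. \tag{2.2}$$

This is the usual asymptotic smoothness condition. The class is convex and symmetric, and it grows with $\rho$. Up to constant multiples it contains $r^{-s}$. It likewise contains $e^{-r}$ and $e^{-r^2/2}$ when $s=0$, and $\log r$ when $s>0$.

The kernel matrix $H(f)$ has off-diagonal entries $f(x_i,x_j)$ and zero diagonal. Its norm is at most the *envelope*

$$W=\Big(\sum_{i\ne j}|x_i-x_j|^{-2s}\Big)^{1/2}.$$

With $w_b=h_b^{-s}\sqrt{|I||J|}$, (2.1) gives $W^2\asymp\sum_b w_b^2$.

### 2.3. Storage cost

**Definition 2.1.** For $\tau>0$, let $\mathcal S_{\rm opt}(\tau)$ be the minimum of $\log_2|\mathcal C|$ over all finite sets $\mathcal C\subset\mathbb R^{N\times N}$ such that every $H(f)$, $f\in\mathcal K$, is within Frobenius distance $\tau$ of a member of $\mathcal C$.

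Every representation that guarantees error $\tau$ on $\mathcal K$ with a fixed number of bits uses at least $\mathcal S_{\rm opt}(\tau)$ of them. The decoder may know $X,s,\rho,\tau$ and may take unlimited time. Data computable from these quantities are not counted, in either the upper or the lower bound. A class of kernels is needed here, because a single known kernel requires no bits at all.

## 3. Adaptive precision representation

### 3.1. Cluster bases

Put $\mu=(1+1/\rho)^{-1/2}$, and let $T_\alpha$ denote the tensor Chebyshev polynomials. For a cluster $I$, map its cube affinely to $[-1,1]^d$ and let $\xi_i$ be the image of $x_i$. Define

$$G_I=\Big[\sum_{\alpha\in\mathbb N_0^d}\mu^{2|\alpha|}T_\alpha(\xi_i)T_\alpha(\xi_{i'})\Big]_{i,i'\in I}=U_I\operatorname{diag}(\lambda_{I,1},\lambda_{I,2},\dots)U_I^T,$$

with $U_I$ orthogonal and the eigenvalues in decreasing order. Truncating the series at degree less than $n$ in each variable gives rank at most $n^d$ and a remainder of trace at most $C|I|\mu^{2n}$. Hence

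$$\lambda_{I,a}\le C|I|\exp(-c\,a^{1/d}). \tag{3.1}$$

The term $\alpha=0$ gives $\lambda_{I,1}\ge|I|$.

For a block $b=I\times J$ and $\delta>0$, put

$$\sigma_{b,a,a'}=h_b^{-s}\sqrt{\lambda_{I,a}\lambda_{J,a'}},\qquad \mathcal S_b(\delta)=\sum_{a,a'}\log_2\Big(1+\frac{\sigma_{b,a,a'}^2}{\delta^2}\Big),\qquad \mathcal S(\delta)=\sum_b\mathcal S_b(\delta). \tag{3.2}$$

Define $\mathcal W_b:\ell^2(\mathbb N_0^D)\to\mathbb R^{I\times J}$ by

$$(\mathcal W_b g)_{ij}=h_b^{-s}\sum_\alpha g_\alpha\,\mu^{|\alpha|}T_\alpha(\xi_i,\xi_j).$$

Then $\mathcal W_b\mathcal W_b^*=h_b^{-2s}G_I\otimes G_J$, so the numbers $\sigma_{b,a,a'}$ are the singular values of $\mathcal W_b$.

**Lemma 3.1.** *There is $A=A(d,s,\rho)$ such that, for every $f\in\mathcal K$ and every block $b=I\times J$, we have $H(f)_{I,J}=\mathcal W_bg$ for some $g$ with $\|g\|\le A$.*

*Proof.* By (2.1), (2.2) and Taylor expansion, $f$ extends holomorphically to the complex neighborhood of the block's cube of radius $h_b/(2\rho)$ in the maximum norm. The extension is bounded by $Ch_b^{-s}$. In the variables $\xi$, this neighborhood contains the product of the Bernstein ellipses with parameter $1+1/\rho=\mu^{-2}$.

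A holomorphic function bounded by $B$ inside the ellipse with parameter $R$ has its $a$th Chebyshev coefficient bounded by $2BR^{-a}$ [16, Theorem 8.1]. Applying this in each variable bounds the coefficients of $f$ by $Ch_b^{-s}\mu^{2|\alpha|}$. Thus $|g_\alpha|\le C\mu^{|\alpha|}$. ∎

### 3.2. Precision rule and error analysis

**Algorithm 1** (adaptive precision representation with step $\delta$). For each block $b=I\times J$:

1. Form $S=U_I^TH(f)_{I,J}U_J$.
2. If $\sigma_{b,a,a'}\le\delta$, set $\widehat S_{aa'}=0$ and store nothing.
3. Otherwise store the integer nearest to $S_{aa'}/(2A\delta)$ in $\lceil\log_2(1+2\sigma_{b,a,a'}/\delta)\rceil$ bits. Let $\widehat S_{aa'}$ be $2A\delta$ times this integer.
4. The represented block is $\widehat H_{I,J}=U_I\widehat SU_J^T$.

The same absolute step is used on all levels. The bases and word lengths do not depend on $f$, so only the integers are stored. We analyze the storage error and take the other operations to be exact.

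**Theorem 3.2** (global error and storage). *For every $X$, $\delta>0$ and $f\in\mathcal K$, Algorithm 1 stores at most $4\mathcal S(\delta)$ bits, and*

$$\|H(f)-\widehat H\|\le A\,\delta\sqrt{\mathcal S(\delta)}.$$

*The same bounds hold on each block with $\mathcal S_b$ in place of $\mathcal S$.*

*Proof.* Write $\sigma=\sigma_{b,a,a'}$. Lemma 3.1 gives $|S_{aa'}|\le A\sigma$. If $\sigma>\delta$, the stored integer therefore has modulus at most $\sigma/\delta$ and fits in its word. The word length is at most
$$3+\log_2(\sigma/\delta)\le4\log_2(1+\sigma^2/\delta^2).$$
In both cases,

$$|S_{aa'}-\widehat S_{aa'}|^2\le A^2\min(\sigma,\delta)^2\le A^2\delta^2\log_2(1+\sigma^2/\delta^2).$$

Summation proves the result, since the bases are orthogonal and the blocks are disjoint. ∎

### 3.3. Matrix-vector product

By (3.1), only the first $k=O(\log^d(2+W/\delta))$ columns of each $U_I$ are used. Suppose these columns have been computed and the blocks occupy $L$ levels. Applying all $U_J^T$, then all $\widehat S$, then all $U_I$ evaluates a product with $\widehat H$ in $O(NLk+\mathcal S(\delta))$ arithmetic operations.

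## 4. Optimality among all representations

**Theorem 4.1** (lower bound). *There is $c_0=c_0(d,s,\rho)>0$ such that, for every point set $X$ and all $\tau,\delta>0$,*

$$\mathcal S_{\rm opt}(\tau)+\frac{\tau^2}{\delta^2}\ \ge\ c_0\,\mathcal S(\delta).$$

Put $\tau(\delta)=\delta\sqrt{\mathcal S(\delta)}$. Theorems 3.2 and 4.1 give

$$\mathcal S_{\rm opt}\big(A\,\tau(\delta)\big)\le4\mathcal S(\delta),\qquad \mathcal S_{\rm opt}\big(\sqrt{c_0/2}\;\tau(\delta)\big)\ge\frac{c_0}{2}\,\mathcal S(\delta). \tag{4.1}$$

**Corollary 4.2.** *For every $X$ and $\tau>0$ there is a step $\delta$ for which Algorithm 1 stores at most $C\mathcal S_{\rm opt}(\tau)$ bits and has Frobenius error at most $C\tau$ for all $f\in\mathcal K$.*

*Proof.* The function $\tau(\delta)$ increases continuously from $0$ to a limit that is at least $cW$. If it takes the value $\sqrt{2/c_0}\,\tau$, use that step and apply Theorem 3.2 and (4.1). Otherwise $W\le C\tau$, and we take $\delta$ so large that nothing is stored. ∎

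To prove Theorem 4.1, we first cut the blocks into small tiles. We then construct kernels that approximate independently chosen polynomials on many tiles at once, at the price of an amplitude exponentially small in the degree. A second lemma shows that polynomials of low degree already reach enough singular directions to pay this price. Finally, we superpose layers of geometrically increasing degree.

### 4.1. Tiles

Put $\gamma=10^{-5}\rho^{-2}$. Let $M>1/\gamma$ be an integer, to be fixed in Section 4.3. Cut the $D$-dimensional cube of each block into $M^D$ equal cubes. A *tile* $t$ is one of these that contains a pair $(x_i,x_j)$. Write $z_t$ for its center, $|t|$ for its number of pairs, and $h_t=h_b$ for the side of its block. Put $w_t=h_t^{-s}\sqrt{|t|}$.

We use the local coordinate $\zeta=(z-z_t)/(\gamma h_t)$. On the tile,
$$\|\zeta\|_\infty\le\theta:=\frac1{2\gamma M}.$$
We identify a power series in $\zeta$ with its sequence of coefficients. By Parseval's identity, its $\ell^2$ norm is at most its supremum on the complex unit polydisc. Define

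$$V_tg=h_t^{-s}\big[g(\zeta_{ij})\big]_{(i,j)\in t},\qquad \mathcal J_t=\ln\det\big(\mathrm{Id}+\delta^{-2}V_tV_t^*\big).$$

For $f$ in the span of $\mathcal K$, let $f_t$ be the Taylor series of $h_t^sf(z_t+\gamma h_t\zeta)$. The restriction of $H(f)$ to $t$ is then $V_tf_t$. If $f\in\mathcal K$, the coefficients of $f_t$ are bounded by $(4\sqrt d)^{|s|}2^{-|\alpha|}$, so

$$\|f_t\|\le A_1, \tag{4.2}$$

with $A_1\ge1$ independent of $M$.

**Lemma 4.3.** $\mathcal S(\delta)\le C\sum_t\mathcal J_t$.

*Proof.* The series $\sum g_\alpha\mu^{|\alpha|}T_\alpha$ is bounded by $C\|g\|$ on the product of the Bernstein ellipses with parameter $\mu^{-1/2}$. The semimajor axis of this ellipse is at least $1+1/(128\rho^2)\ge1+2\gamma$. The product therefore contains the unit $\zeta$-polydisc of every tile of the block.

It follows that the rows of $\mathcal W_b$ belonging to $t$ form the operator $V_tB_t$ for some $B_t$ of operator norm at most $C$. The corresponding diagonal block of $\mathcal W_b\mathcal W_b^*$ is at most $CV_tV_t^*$ in the semidefinite order. Now use Fischer's inequality, which bounds a positive definite determinant by the product of the determinants of its diagonal blocks, together with $\ln(1+Cx)\le C\ln(1+x)$ for $C\ge1$. ∎

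### 4.2. Two lemmas

**Lemma 4.4** (simultaneous approximation on tiles). *There are constants $m_0$, $\Lambda$ and $C$, independent of $M$ and $X$, with the following property. The tiles can be partitioned into at most $CM^D$ families. Let $\mathcal T$ be a family, let $m\ge m_0$, and let $P_t$, $t\in\mathcal T$, be real polynomials of total degree at most $m$ with $\|P_t\|\le2^m$. Then there is a function $F$, depending linearly on these polynomials, such that*

$$\Lambda^{-m}F\in\mathcal K,\qquad \|F_t-P_t\|\le e^{-m}\quad\text{for all }t\in\mathcal T.$$

The proof is in Appendix A. We enlarge the constants so that $\Lambda\ge\max(e^2,2eA_1)$, $m_0\ge6$ is a multiple of $D$, and $2(m+1)^D\le2^m$ for $m\ge m_0$.

A *test system* of degree $m$ on $t$ is a list, possibly empty, of pairs $(P_i,Y_i)$. Here $P_i$ is a polynomial of total degree at most $m$, $Y_i$ is a matrix on $t$, and

$$\|P_i\|\le2,\qquad \|V_t^*Y_i\|\le2,\qquad \langle Y_i,V_tP_{i'}\rangle=\begin{cases}1,&i=i',\\0,&i\ne i'.\end{cases} \tag{4.3}$$

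The $P_i$ are linearly independent, so there are at most $(m+1)^D$ pairs. Let $k_t(u)$ be the number of singular values of $V_t$ greater than $u$.

The next lemma uses multiplication by the coordinates, in the spirit of singular value bounds for matrices with displacement structure [2].

**Lemma 4.5** (test systems of low degree). *Let $u>0$, let $n\ge1$ be an integer, and put $u'=u/(2\sqrt D\,\theta^n)$. Every tile has a test system of degree $D(n-1)$ with at least $k_t(u)-Dk_t(u')$ pairs, such that*

$$\sum_i\langle Y_i,R\rangle^2\le u^{-2}\|R\|^2\quad\text{for every matrix }R\text{ on }t. \tag{4.4}$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $n$ in each variable. Let $Z_\nu$ multiply entry $(i,j)$ of a matrix on $t$ by the $\nu$th coordinate of $\zeta_{ij}$. Its operator norm is at most $\theta$.

We have $(V_t^*Y)_\alpha=h_t^{-s}\sum Y_{ij}\zeta_{ij}^\alpha$. Every monomial removed by $\Pi$ is divisible by some $\zeta_\nu^n$. Hence

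$$\|(\mathrm{Id}-\Pi)V_t^*Y\|^2\le\sum_{\nu=1}^D\|V_t^*Z_\nu^nY\|^2. \tag{4.5}$$

Let $\mathcal E(u)$ be the span of the left singular vectors of $V_t$ with singular values greater than $u$, and put

$$\mathcal Y=\{Y\in\mathcal E(u):\ Z_\nu^nY\perp\mathcal E(u')\text{ for }\nu=1,\dots,D\}.$$

Its dimension is at least $k_t(u)-Dk_t(u')$. For $Y\in\mathcal Y$, (4.5) gives

$$\|(\mathrm{Id}-\Pi)V_t^*Y\|\le\sqrt D\,u'\theta^n\|Y\|=\tfrac u2\|Y\|\le\tfrac12\|V_t^*Y\|.$$

Choose a basis $Y_i$ of $\mathcal Y$ for which the $V_t^*Y_i$ are orthonormal. The Gram matrix of the polynomials $\Pi V_t^*Y_i$ is then at least $\frac14\mathrm{Id}$. Their dual basis $P_i$, taken within their span, satisfies (4.3). Finally, $\|\sum a_iY_i\|\le\|a\|/u$ for all coefficient vectors $a$, and (4.4) is the adjoint inequality. ∎

### 4.3. Proof of Theorem 4.1

Since $\Lambda$ does not depend on $M$, we can fix $M=M(d,s,\rho)$ so that

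$$\Gamma:=\frac1{2\sqrt D\,\theta}\ge\Lambda^{6D^2}. \tag{4.6}$$

Then the squared singular values of $V_t$ sum to at most $(1-\theta^2)^{-D}w_t^2\le2w_t^2$. For $j\ge0$ put

$$m_j=m_0(2D)^j,\qquad a_j=\Lambda^{-2m_j},\qquad u_j=\delta\Lambda^{3m_j}.$$

Fix a set $\mathcal C$ as in Definition 2.1 and a family $\mathcal T$ from Lemma 4.4.

**Step 1: an information inequality.** Suppose that a test system $(P_{t,j,i},Y_{t,j,i})_i$ of degree $m_j$ is given for each $t\in\mathcal T$ and $j\ge0$, and that only finitely many are nonempty. Let the $\omega_{t,j,i}$ be independent and uniform on $[-1,1]$.

The polynomials $\sum_i\omega_{t,j,i}P_{t,j,i}$ have norm at most $2^{m_j}$. Let $F^{(j)}$ be the function that Lemma 4.4 assigns to them, and set

$$f=\sum_ja_jF^{(j)}.$$

Since $a_jF^{(j)}\in\Lambda^{-m_j}\mathcal K$ and $\sum_j\Lambda^{-m_j}\le1$, we have $f\in\mathcal K$.

Let $\widehat H$ be the member of $\mathcal C$ nearest to $H(f)$, with ties broken in a fixed order. Let $R_t$ be the restriction of $\widehat H-H(f)$ to $t$, and put $\tau_t^2=\mathbb E\|R_t\|^2$. Then $\sum_t\tau_t^2\le\tau^2$.

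We estimate the layers successively, as in superposition coding [8]. Given $\widehat H$ and the layers before $j$, define

$$\widehat\omega_{t,j,i}=a_j^{-1}\Big\langle Y_{t,j,i},\ \widehat H|_t-\sum_{j'<j}a_{j'}V_tF_t^{(j')}\Big\rangle .$$

By (4.2) and $m_{j+1}\ge4m_j$, the later layers satisfy

$$\Big\|\sum_{j'>j}a_{j'}F^{(j')}_t\Big\|\le2A_1\Lambda^{-4m_j}\le a_je^{-m_j}.$$

Together with Lemma 4.4 and (4.3), this gives

$$|\widehat\omega_{t,j,i}-\omega_{t,j,i}|\le4e^{-m_j}+a_j^{-1}|\langle Y_{t,j,i},R_t\rangle|.$$

The mean square error is therefore at most $32e^{-2m_j}(1+\beta_{t,j,i})$, where

$$\beta_{t,j,i}=e^{2m_j}\Lambda^{4m_j}\,\mathbb E\langle Y_{t,j,i},R_t\rangle^2.$$

Order the variables $\omega$ layer by layer. Their mutual information with $\widehat H$ is at most $\ln|\mathcal C|$. By the chain rule, it is the sum of the nonnegative terms

$$\ln2-\mathsf h(\omega_{t,j,i}\mid\widehat H,\text{ earlier variables}),$$

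where $\mathsf h$ denotes differential entropy. If a variable can be estimated from given data with mean square error $v$, then its conditional differential entropy is at most $\frac12\ln(2\pi ev)$ [8, Section 8.6]. Each term is thus at least

$$m_j-3-\tfrac12\ln(1+\beta_{t,j,i})\ge\tfrac12(m_j-\beta_{t,j,i}).$$

We conclude that

$$\ln|\mathcal C|\ge\frac12\sum_{t,j,i}(m_j-\beta_{t,j,i})_+. \tag{4.7}$$

We apply this inequality to two different choices of test systems.

**Step 2: large singular values.** Take the systems of Lemma 4.5 with $u=u_j$ and $n=m_j/D$. They are empty for large $j$. By (4.6),
$$u'\ge u_j\Gamma^n\ge u_j\Lambda^{3m_{j+1}}\ge u_{j+1}.$$
The number $k_{t,j}$ of pairs is therefore at least $k_t(u_j)-Dk_t(u_{j+1})$. Since $Dm_j=m_{j+1}/2$,

$$\sum_jm_jk_{t,j}\ge\frac12\sum_jm_jk_t(u_j).$$

By (4.4),
$$\sum_{j,i}\beta_{t,j,i}\le\sum_j(e/\Lambda)^{2m_j}\frac{\tau_t^2}{\delta^2}\le\frac{\tau_t^2}{\delta^2}.$$
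Hence (4.7) yields

$$\ln|\mathcal C|+\frac{\tau^2}{\delta^2}\ge\frac14\sum_{t\in\mathcal T}\sum_jm_jk_t(u_j). \tag{4.8}$$

**Step 3: tile averages.** Now use only the layer $j=0$, with one pair on each tile. Take $P=1$, and let $Y$ have all entries equal to $h_t^s/|t|$. Then $\|Y\|=1/w_t$ and $\|V_t^*Y\|\le\sqrt2$, so (4.3) holds. Moreover $\beta_t\le C\tau_t^2/w_t^2$.

For each tile, either $\beta_t\le m_0/2$ or $\tau_t^2\ge cw_t^2$. Thus (4.7) yields

$$\ln|\mathcal C|+\frac{\tau^2}{\delta^2}\ge c\sum_{t\in\mathcal T}\min\Big(1,\frac{w_t^2}{\delta^2}\Big). \tag{4.9}$$

**Step 4: summation.** We have

$$\mathcal J_t=\int_0^\infty k_t(u)\,\frac{2u}{\delta^2+u^2}\,du.$$

The part over $[u_0,\infty)$ is at most
$$2\sum_jk_t(u_j)\ln(u_{j+1}/u_j)\le C\sum_jm_jk_t(u_j).$$

For the remaining part, apply Lemma 4.5 with $n=1$. A system of degree zero has at most one pair, so $k_t(u)\le1+Dk_t(\Gamma u)$. Since $D\ge2$, iteration gives
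$$1+k_t(u_0\Gamma^{-i})\le D^i\big(1+k_t(u_0)\big).$$
As $\Gamma^2\ge2D$ and $u_0/\delta$ is a constant, the integral over $(0,u_0)$ is at most $C(1+k_t(u_0))$. It is also at most $2w_t^2/\delta^2$, by the bound on the sum of the squared singular values. Therefore

$$\mathcal J_t\le C\sum_jm_jk_t(u_j)+C\min\Big(1,\frac{w_t^2}{\delta^2}\Big).$$

Combining this with (4.8) and (4.9) gives
$$\sum_{t\in\mathcal T}\mathcal J_t\le C\Big(\ln|\mathcal C|+\frac{\tau^2}{\delta^2}\Big).$$
There are at most $CM^D$ families, and this number depends only on $d,s,\rho$. Summing over them and applying Lemma 4.3 completes the proof. ∎

## 5. Storage comparison

### 5.1. Arbitrary point sets

**Corollary 5.1.** *Let $0<\epsilon\le1/2$ and $p=\ln(1/\epsilon)$. For every point set,*

$$\mathcal S_{\rm opt}(\epsilon W)\le C\,N\,p\,\min(p^d,N).$$

The proof is in Appendix B. The bound involves neither the depth of the tree nor the smallest distance between the points.

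### 5.2. Uniform grids

Let $X$ consist of the midpoints of the $N=n^d$ cubes of level $L$, where $n=2^L\ge4$. Put $\tau_N=n^s\sqrt N$, which is the order of the envelope's nearest-neighbor part. Then $W\asymp\tau_N$ for $s>d/2$, and $W\asymp N$ for $s<d/2$.

**Corollary 5.2.** *There is $c_1>0$ such that the following hold on these grids.*

(a) *If $\tau\le c_1\tau_N$ and $q=\ln(\tau_N/\tau)$, then $\mathcal S_{\rm opt}(\tau)\asymp Nq\min(q^d,N)$.*

(b) *If $s<d/2$ and $c_1\tau_N\le\tau\le c_1N$, then $\mathcal S_{\rm opt}(\tau)\asymp(N/\tau)^{2d/(d-2s)}$.*

(c) *For a tolerance $\tau\le c_1n^s$ in the spectral norm, the optimal number of bits has the order given in (a), with $q=\ln(n^s/\tau)$.*

The proof is in Appendix C.

**Special cases.** Take $d=3$ and $\tau=\epsilon W$, with $\epsilon$ small and $\ln(1/\epsilon)\le n$.

- For $s=2$, the class containing $1/r^2$ up to scaling, the optimum is $\Theta(N\log^4(1/\epsilon))$ bits.
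- For $s=1$, the class containing $1/r$ up to scaling, it is $\Theta(\epsilon^{-6})$ bits down to $\epsilon\asymp N^{-1/6}$. Below a small multiple of this threshold it is $\Theta(N\log^4(N^{-1/6}/\epsilon))$ bits.

**Remark 5.3.** On these grids, the $\mathcal H_h$-matrices of [13] store $\Omega(N\log N)$ numbers for every switching level, provided the kernel has no zeros and the blockwise relative tolerance is below one. Indeed, each level from the second onward contributes at least $N$ factor entries, and leaves of size $n_{\max}$ contribute $Nn_{\max}$ dense entries. At fixed $\epsilon$, the optimum is $O(N)$ bits. The difference comes from storing kernel-dependent factors on every level.

**Remark 5.4.** In regime (b), the calculation in Appendix C shows that Algorithm 1 has bounded mean word length, while its longest word has order $\log(N/\tau)$ bits. A common word length would therefore increase its storage by an unbounded factor.

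## 6. Conclusion

We have determined the number of bits needed to store asymptotically smooth kernel matrices in the Frobenius norm on any known point set, up to constant factors in storage and error. Standard admissibility, cluster bases computed from the points, and one common quantization step attain this number. The constant in the lower bound is very small, so the theorem does not rule out practically useful constant gains such as those of [5, 12, 13].

Two questions remain open. One is the analogue of Theorem 4.1 in the spectral norm, which we have treated only on grids. The other is the corresponding result for smaller classes, such as translation-invariant kernels.

## Appendix A. Proof of Lemma 4.4

No constant in this appendix depends on $M$.

**Geometry.** For a tile $t$ and a real point $z$ with $r(z)>0$, put

$$r_t=r(z_t),\qquad \Delta_t(z)^2=r_t^2+|z-z_t|^2,\qquad \kappa_t(z)=\frac{r_t\,r(z)}{\Delta_t(z)^2}.$$

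We have $r(z)\le r_t+\sqrt2\,|z-z_t|\le\sqrt3\,\Delta_t(z)$. Writing $\kappa=\kappa_t(z)$, it follows that

$$\kappa\le\sqrt3,\qquad \frac{\Delta_t(z)}{r_t}\le\frac{\sqrt3}{\kappa},\qquad \kappa\le\frac{r(z)}{r_t}\le\frac3\kappa. \tag{A.1}$$

Also $\Delta_{t'}(z_t)^2\le4\Delta_t(z_{t'})^2$, so $\kappa_t(z_{t'})$ and $\kappa_{t'}(z_t)$ differ by a factor of at most $4$.

First sort the tiles into $M^D$ classes according to their position within their block. Each class contains at most one tile from each block.

Let $0<\lambda\le2$. By (A.1) and (2.1), the tiles with $\kappa_t(z)\ge\lambda$ occupy $O(1+\log(2/\lambda))$ levels. On each level their centers are within $Ch_t/\lambda$ of $z$, so they belong to $O(\lambda^{-D})$ blocks. Within one class we therefore have

$$\#\{t:\kappa_t(z)\ge\lambda\}\le C\lambda^{-D-1},\qquad \sum_t\kappa_t(z)^{D+2}\le C. \tag{A.2}$$

Let $\lambda_*>0$ be a small constant, chosen below. Join distinct tiles $t,t'$ of a class if $\kappa_t(z_{t'})>\lambda_*$ or $\kappa_{t'}(z_t)>\lambda_*$. This graph has bounded degree by (A.2). Greedy coloring splits the class into a bounded number of families, within which

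$$\kappa_{t'}(z_t)\le\lambda_*\qquad\text{for }t'\ne t. \tag{A.3}$$

**Rational cutoff functions.** For a complex vector $v$, write $Q(v)=\sum v_i^2$. For $w=(w_x,w_y)\in\mathbb C^D$, define

$$\psi_t(w)=\frac{r_t^2\,Q(w_x-w_y)}{\big(r_t^2+Q(w-z_t)\big)^2}.$$

Then $\psi_t(z_t)=1$. Let $\mathbb D(z)$ be the closed complex polydisc of radius $r(z)/\rho_0$ about $z$. For $w\in\mathbb D(z)$,
$$|w-z|\le\frac{\sqrt2}{20}\,r(z)\le\frac{\sqrt6}{20}\,\Delta_t(z).$$
Consequently

$$|Q(w_x-w_y)|\le1.21\,r(z)^2,\qquad |r_t^2+Q(w-z_t)|\ge0.7\,\Delta_t(z)^2.$$

Thus $\psi_t$ is holomorphic on $\mathbb D(z)$, where $|\psi_t|\le3\kappa_t(z)^2\le9$.

We flatten $\psi_t$ with a Bernstein polynomial of a step function:

$$\chi_t=\sum_{i=m}^{2m}\binom{2m}{i}\psi_t^{\,i}(1-\psi_t)^{2m-i}.$$

Both $|\psi_t|$ and $|1-\psi_t|$ are at most $10$. Bounding this sum and its complementary sum gives

$$|\chi_t|\le(40|\psi_t|)^m,\qquad |1-\chi_t|\le(40|1-\psi_t|)^m\qquad\text{on }\mathbb D(z). \tag{A.4}$$

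Now set

$$\varphi_t(w)=h_t^{-s}\,P_t\Big(\frac{w-z_t}{\gamma h_t}\Big)\,\chi_t(w),\qquad F=\sum_{t\in\mathcal T}\varphi_t.$$

This function is real at real points and linear in the $P_t$.

**Membership in the class.** Choose $m_0\ge2(|s|+D+2)$ so large that $(m+1)^D\le2^m$ for $m\ge m_0$. The moduli of the coefficients of $P_t$ then sum to at most $4^m$.

On $\mathbb D(z)$, the arguments of $P_t$ have modulus at most $C/\kappa$, by (A.1). Also $(r(z)/h_t)^s\le(C/\kappa)^{|s|}$. Combining these bounds with (A.4) and $\kappa\le\sqrt3$, we obtain

$$r(z)^s|\varphi_t|\le(C/\kappa)^{|s|}(C\kappa)^m\le C_1^m\,\kappa_t(z)^{m/2+D+2}\qquad\text{on }\mathbb D(z). \tag{A.5}$$

By (A.2), $|F|\le\Lambda^mr(z)^{-s}$ on $\mathbb D(z)$ for a suitable constant $\Lambda$. Cauchy's estimates on this polydisc give $\Lambda^{-m}F\in\mathcal K(s,\rho_0)\subset\mathcal K$.

**Approximation on a tile.** Fix $t\in\mathcal T$ and consider the polydisc of radius $\gamma h_t$ about $z_t$. It lies in $\mathbb D(z_t)$, and the ratio of the radii is at most $\gamma\rho_0\le10^{-5}$. The Schwarz lemma gives $|1-\psi_t|\le10^{-4}$ on it. By (A.4),

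$$|h_t^s\varphi_t-P_t|\le(4\cdot40\cdot10^{-4})^m\le e^{-2m}.$$

For the other tiles, (A.2), (A.3) and (A.5) give

$$h_t^s\sum_{t'\ne t}|\varphi_{t'}|\le C\big(C_1\sqrt{\lambda_*}\big)^m.$$

The constants here do not depend on $\lambda_*$, so we can choose $\lambda_*$ to make this at most $e^{-2m}$. Parseval's identity now gives $\|F_t-P_t\|\le2e^{-2m}\le e^{-m}$. ∎

## Appendix B. Proof of Corollary 5.1

We first show that there are at most $CN$ blocks, as for well-separated pair decompositions [4]. In the maximum norm, choose nested maximal $2^{-l}$-separated subsets $X_l\subset X$ for $l\ge-1$.

For a block of level $l$, select a point of each cluster and move it by at most $2^{-l-2}$ to a point of $X_{l+2}$. The two resulting points are distinct and less than $2^{3-l}$ apart. Hence one of them is not in $X_{l-3}$, and we charge the block to it. Each point is charged on at most five levels, and by a bounded number of blocks on each. This proves the count.

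Next we use the sampling argument of Clarkson and Shor [7]. For $k\ge1$, keep each point independently with probability $1/k$. A block $I\times J$ gives a block of the sample with probability at least $\frac14\min(1,|I|/k)\min(1,|J|/k)$. The sample has at most $CN/k$ blocks in expectation, so

$$\sum_{b=I\times J}\min(|I|,k)\min(|J|,k)\le CNk. \tag{B.1}$$

The left side is also at most $N^2$.

Apply Algorithm 1 on block $b$ with step $\delta_b=c'\epsilon^2w_b$, where $0<c'\le1/2$, and put $p'=\ln(w_b/\delta_b)$. In (3.2), each term is at most $Cp'$. By (3.1), the terms with $\max(a,a')>Cp'^{\,d}$ sum to $O(1)$. Therefore

$$\mathcal S_b(\delta_b)\le Cp'\min(|I|,p'^{\,d})\min(|J|,p'^{\,d}).$$

By Theorem 3.2, the total error is at most $Cc'\epsilon^2p'^{\,d+1/2}W$. This is at most $\epsilon W$ for a sufficiently small constant $c'$. Since $p'\asymp p$, (B.1) gives the stated bit count. ∎

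## Appendix C. Proof of Corollary 5.2

**Singular values.** Let $\xi_1,\dots,\xi_m$ be the midpoints of $m$ equal subintervals of $[-1,1]$. We claim that the singular values $\varsigma_0\ge\varsigma_1\ge\cdots$ of $[\mu^aT_a(\xi_i)]_{i,a}$ satisfy

$$\sqrt m\,c^{a+1}\le\varsigma_a\le C\sqrt m\,\mu^a,\qquad 0\le a<m. \tag{C.1}$$

Truncation gives the upper bound.

For the lower bound, a polynomial $P=\sum_{i\le a}g_i\mu^iT_i$ with $\|g\|=1$ has supremum at least $\mu^a/\sqrt2$ on $[-1,1]$. The nodes contain $\lfloor m/(a+1)\rfloor$ disjoint arithmetic progressions of length $a+1$ and spacing at least $1/(a+1)$. For each progression, Lagrange interpolation bounds the supremum by
$$\frac{4^a(a+1)^a}{a!}\le(4e)^{a+1}$$
times the largest nodal modulus. Summing over the progressions gives $\sum_iP(\xi_i)^2\ge mc^{2a+2}$. The min-max principle proves (C.1).

Define

$$\Phi(u,m)=\begin{cases}u^2,&u\le1,\\ (1+\ln u)\min(1+\ln u,\,m)^{2d},&u>1.\end{cases}$$

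Taking tensor products in (C.1) shows that a block with $m$ points per side has $\mathcal S_b(\delta)\asymp\Phi(w_b/\delta,m)$.

Level $L-j$, for $0\le j\le L-2$, has $\asymp N2^{-dj}$ blocks, with $m=2^j$ and $w_b=n^s2^{j(d-s)}$. The remaining $O(N)$ blocks are single entries on level $L+1$, and they contribute at most a constant times the term $j=0$. Hence, with $u=n^s/\delta$,

$$\mathcal S(\delta)\asymp N\sum_{j=0}^{L-2}2^{-dj}\,\Phi\big(u2^{j(d-s)},2^j\big). \tag{C.2}$$

**Part (a).** Let $u\ge1$ and $v=1+\ln u$. The $j$th term of the sum is at most

$$C2^{-dj}(v+j)\min(v+j,2^j)^{2d}.$$

Splitting at $2^j=v$ bounds the sum by $Cv\min(v,n)^d$. For large $v$, a term with $2^j\asymp\min(v,n)$ attains this order. For bounded $v$, the term $j=0$ does. Thus

$$\mathcal S(\delta)\asymp Nv\min(v,n)^d,\qquad \tau(\delta)\asymp\tau_N\,e^{-v}\sqrt{v\min(v,n)^d}.$$

Choose $\delta$ once with $A\tau(\delta)=\tau$ and once with $\sqrt{c_0/2}\,\tau(\delta)=\tau$. If $c_1$ is small, both choices have $u\ge1$ and $v\asymp q$. Now (4.1) gives (a).

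**Part (b).** Write $\delta=N2^{-\ell(d-s)}$ with $2\le\ell\le L+O(1)$. A level $l\le\ell$ contributes between $c2^{dl}$ and $C2^{dl}(1+\ell-l)^{2d+1}$ to (C.2). A level $l>\ell$ contributes $\asymp2^{d\ell}2^{-(l-\ell)(d-2s)}$. Since $s<d/2$,

$$\mathcal S(\delta)\asymp2^{d\ell},\qquad \tau(\delta)\asymp N2^{-\ell(d/2-s)}.$$

For small $c_1$, both choices of $\delta$ above lie in this range, and (4.1) gives (b). Every block on a level $l<\ell$ stores at least one integer, and the longest word has $\asymp\ell$ bits. This proves Remark 5.4.

**Part (c).** The Frobenius norm is at most $\sqrt N$ times the spectral norm, so the lower bound follows from (a).

For the upper bound, use the step $n^se^{-2(q+j)}$ on level $L-j$, and treat level $L+1$ as $j=0$. Each block then has
$$\mathcal S_b\le C(q+j)\min(q+j,2^j)^{2d}.$$
The sum estimated in part (a) gives the required bit count.

Each cluster belongs to at most $6^d$ blocks as a row cluster, and likewise as a column cluster. The spectral norm of the error on one level is therefore at most $6^d$ times its largest block error. By Theorem 3.2, the total is at most

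$$Cn^s\sum_{j\ge0}e^{-2(q+j)}(q+j)^{d+1/2}\le n^se^{-q}=\tau,$$

provided $c_1$ is sufficiently small. ∎
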